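# From existence to accuracy: quantitative maximum likelihood thresholds for colored Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood threshold and the generic completion rank give sample sizes at which the maximum likelihood estimator (MLE) of a Gaussian graphical model exists. They do not say when it is accurate. We show that, for well-conditioned covariance matrices, the generic completion rank controls accuracy as well. Take a graph on $m$ vertices with generic completion rank $g$, and any coloring of it with $d$ colors. Once the sample size $n$ exceeds a constant multiple of $g+\log m$, the MLE has Kullback–Leibler loss $O(d/n)$ with high probability. The constants depend only on the condition number and the confidence level, so maximum degree and treewidth play no role. A second bound, in terms of an arboricity of colored models, measures how many observations a coloring saves. For uncolored graphs and independent variables, we determine the expected depth of the sufficient statistic in its cone, up to constant factors in its distance from the central value, for all $n\ge g+\log m$. We also show that the statistic approaches the boundary when $(n+\log m)\log^2m=o(g)$. Finally, $2g+1$ observations give the MLE finite expected loss, for every coloring and every covariance matrix in the model.

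## 1 Introduction

In a Gaussian graphical model, a graph prescribes zeros in the concentration matrix. In a colored Gaussian graphical model (CGGM) [13], a coloring also forces some of the remaining entries to be equal. These models can often be fitted with far fewer observations than variables. The least sample size for which the MLE exists almost surely is the maximum likelihood threshold (MLT). It is at most the generic completion rank (GCR) [22], and both have been studied through algebraic geometry and rigidity theory [4, 6, 7, 11]. They can be very small. For example, four observations suffice for every planar graph [11].

Existence alone does not make an estimator useful. Homs, Kuznetsova and Stolz [12] observed in experiments that sufficient statistics of small samples accumulate near the boundary of their cone, where the MLE diverges. Projections of uniformly sampled positive definite matrices accumulate near the center instead. They asked for a theoretical description of such distributions.

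The usual high-dimensional guarantees apply at much larger sample sizes. Those for sparse concentration matrices require more observations than edges [19], or than the square of the maximum degree [18]. Operator norm bounds for masked sample covariance matrices require more observations than the maximum degree [9, 16].

Here we study how many observations move the sufficient statistic deep into its cone and make the MLE accurate. Let $G$ be a colored graph with $m$ vertices and $d$ colors, let $g$ be the GCR of its underlying uncolored graph, and let $\kappa$ be the condition number of the true covariance matrix. Our contributions are the following.

- **Accuracy at the generic completion rank.** If $t\geq1$ and $n\ge C\kappa^2(g+\log m+t)$, then with probability at least $1-e^{-t}$ the Kullback–Leibler loss of the MLE is at most $C\kappa^2(d+t)/n$ (Theorem 4.7).
- **The effect of the coloring.** We define an arboricity $a(G)$ and bound it by a weighted out-degree that can be read off the color classes. It satisfies $\operatorname{mlt}(G)\le\operatorname{gcr}(G)\le(4a(G)+1)\log d+1$ (Theorem 3.7). This addresses a request in [3, Section 4.1] for combinatorial bounds on colored thresholds. If $n\ge C((\kappa^2a(G)+1)\log^2m+t)$, the loss is at most $C(d+t)/n$ with the same probability (Theorem 4.8).
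- **The location of the sufficient statistic.** We measure depth in the cone on a scale where the boundary has depth $0$ and the mean has depth $1$. For an uncolored graph and identity covariance, the expected depth is $1-\Theta(\sqrt{(g+\log m)/n})$ when $n\ge g+\log m$. It tends to $0$ when $(n+\log m)\log^2m=o(g)$ (Theorem 4.10). Up to logarithms, the statistic therefore leaves the boundary at the GCR, even when the MLT is much smaller.
- **Finite risk.** Without any assumption on $\kappa$, the MLE has finite expected loss for $n\ge2g+1$ (Theorem 3.2).

Vertices of large degree are the main difficulty. In their presence the MLE need not be close to the truth in operator norm, so a quadratic expansion of the likelihood is not available. We orient the edges and use positive semidefiniteness to bound the noise by a quadratic expression. We then show that the fluctuation of this expression is controlled by the original noise.

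Some ingredients have precedents. Ben-David [2] bounded the MLT using vertex orderings, and Carlson et al. [8] used oriented neighborhoods to construct feasible points of the Max-Cut semidefinite program. Splitting a matrix series into row and column parts goes back to Lust-Piquard and Pisier [17]. Decoupling followed by a self-bounding inequality appears in the work of Krahmer, Mendelson and Rauhut [14].

## 2 Geometry of MLE existence and accuracy

Throughout, $m\ge2$ and logarithms are natural. The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|$. For a random variable $Y$, we put $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$.

### 2.1 Colored Gaussian graphical models

**Definition 2.1.** A *colored graph* $G$ is a graph on $[m]$ together with a partition of its vertices and a partition of its edges into color classes. The space $\mathcal L_G\subset\mathrm{Sym}(m)$ consists of the matrices that vanish on non-edges and are constant on each class. The *underlying uncolored graph* $G^\circ$ has the same edges, and all of its classes are singletons.

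More generally, a *linear model* is a subspace $\mathcal L\subset\mathrm{Sym}(m)$ that contains a positive definite matrix. Its dimension is denoted by $d$. Fix a positive definite $K_0\in\mathcal L$, put $\Sigma=K_0^{-1}$, and let $\kappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.

The data form an $m\times n$ matrix $X$ with independent $N(0,\Sigma)$ columns. Its rows are $x_1,\dots,x_m\in\mathbb R^n$, and $S=XX^T/n$. The MLE $\hat K$ maximizes
$$\ell(K)=\log\det K-\langle K,S\rangle$$
over $\mathcal L\cap\mathrm{PD}(m)$. We measure its error by
$$D(K)=\langle K,\Sigma\rangle-\log\det(K\Sigma)-m,$$
which equals $2\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,K^{-1})\big)$. For a fixed model, $nD(\hat K)$ converges in law to $\chi^2_d$ as $n\to\infty$. So $d/n$ is the correct order of the loss.

**Definition 2.2.** The threshold $\operatorname{mlt}(\mathcal L)$ is the least $n$ for which the MLE exists almost surely. The rank $\operatorname{gcr}(\mathcal L)$ is the least $n$ such that $K\mapsto KX$ is injective on $\mathcal L$ for some $m\times n$ matrix $X$.

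This description of the GCR and the inequality $\operatorname{mlt}\le\operatorname{gcr}$ can be found in [12, Section 3.1].

### 2.2 Depth in the cone of sufficient statistics

The sufficient statistic is the orthogonal projection $\pi(S)$ of $S$ onto $\mathcal L$. It lies in the closed cone $\pi(\mathrm{PSD}(m))$, which is dual to $\mathcal L\cap\mathrm{PSD}(m)$.

**Definition 2.3.** The *depth* and the *deviation* of $S$ are
$$\delta(S)=\min_K\frac{\langle K,S\rangle}{\langle K,\Sigma\rangle},\qquad \varepsilon(S)=\max_K\frac{|\langle K,S-\Sigma\rangle|}{\langle K,\Sigma\rangle},$$
where $K$ ranges over the nonzero matrices in $\mathcal L\cap\mathrm{PSD}(m)$.

By duality, $\delta(S)$ is the largest $t$ for which $\pi(S)-t\,\pi(\Sigma)$ stays in the closed cone. Clearly $\delta\ge1-\varepsilon$.

**Lemma 2.4.** *The MLE exists if and only if $\delta>0$. In that case*
$$1/\delta\le\lambda_{\max}(\hat K\Sigma)\le\langle\hat K,\Sigma\rangle\le m/\delta,\qquad D(\hat K)\le m/\delta+\langle K_0,S\rangle .$$

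*Proof.* The criterion for existence and the likelihood equations $\langle K,S\rangle=\langle K,\hat K^{-1}\rangle$, for $K\in\mathcal L$, are in [5, Theorem 2.1]. Since $\hat K^{-1}\succeq\Sigma/\lambda_{\max}(\hat K\Sigma)$, these equations give the first inequality. Taking $K=\hat K$ gives $m=\langle\hat K,S\rangle\ge\delta\langle\hat K,\Sigma\rangle$. Finally, $\ell(\hat K)\ge\ell(K_0)$ implies $-\log\det(\hat K\Sigma)\le\langle K_0,S\rangle-m$. ∎

## 3 Combinatorial approaches to ML thresholds

### 3.1 Degeneracy and moments of the MLE

From now on $g=\operatorname{gcr}(G^\circ)$. Let $k$ be the *degeneracy* of $G^\circ$, that is, the largest minimum degree of a subgraph. We number the vertices so that each has at most $k$ earlier neighbors. The following comparison is known [2, 11], and we include its short proof.

**Lemma 3.1.** *We have $g-1\le k\le2(g-1)$.*

*Proof.* If $K$ is supported on $U\times U$, then $KX$ vanishes outside the rows in $U$. Injectivity at $n=g$ thus gives $|U|+|E(U)|\le g|U|$ for every vertex set $U$. Hence $k\le2(g-1)$.

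Conversely, let $X$ be generic with $k+1$ columns, and suppose $KX=0$ with $0\ne K\in\mathcal L_{G^\circ}$. The last nonzero row of $K$ has at most $k+1$ nonzero entries. It gives a linear dependence among at most $k+1$ rows of $X$, which is impossible. ∎

For positive semidefinite matrices this elimination can be made quantitative.

**Theorem 3.2.** *Let $G$ be a colored graph and let $\Sigma$ be any covariance matrix in its model. Then $\mathbb E\,\delta^{-p}<\infty$ for $0<p<(n-k)/2$. In particular, $\hat K$ and $D(\hat K)$ have finite expectations when $n\ge k+3$, and hence when $n\ge2g+1$.*

*Proof.* Let $K$ attain the minimum defining $\delta$, scaled so that $\max_vK_{vv}=1$. Put $\eta^2=\langle K,XX^T\rangle$, so that $\eta^2\le nm\|\Sigma\|\delta$. Define
$$u_v=\sqrt{K_{vv}},\qquad b_v=\max(\eta,u_{v+1},\dots,u_m),\qquad \Xi=1+\sum_w|x_w|.$$
Let $\rho_v$ be the distance from $x_v$ to the span of the rows of its earlier neighbors.

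By Cauchy–Schwarz, row $v$ of $KX$ has norm at most $u_v\eta$, and $|K_{vw}|\le u_vu_w$. Projecting this row orthogonally to the earlier neighbors gives
$$u_v^2\rho_v\le u_v\eta+u_v\sum_{w>v}u_w|x_w|\le u_vb_v\,\Xi .$$
Since $\rho_v\le\Xi$, it follows that $b_{v-1}=\max(b_v,u_v)\le b_v\,\Xi/\rho_v$. Now $b_0\ge1$ and $b_m=\eta$, so
$$\eta^{-1}\le\Xi^m\prod_v\rho_v^{-1}.$$

Given $x_1,\dots,x_{v-1}$, the row $x_v$ is Gaussian with covariance $\sigma_v^2I_n$, where $\sigma_v>0$ is deterministic. Thus $\rho_v$ is at least the norm of an $(n-k)$-dimensional random vector with uniformly bounded density. For $0<s<n-k$, the conditional expectation of $\rho_v^{-s}$ is therefore bounded by a constant. Successive conditioning gives $\mathbb E\prod_v\rho_v^{-s}<\infty$.

All moments of $\Xi$ are finite, so Hölder's inequality yields $\mathbb E\,\eta^{-2p}<\infty$ for $2p<n-k$. The remaining claims follow from Lemmas 2.4 and 3.1. ∎

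**Remark 3.3.** The range of $p$ is sharp for every uncolored chordal graph. Suppose an uncolored graph has a clique of size $\omega\le n$. Then $n\delta$ is at most the least eigenvalue of a standard $\omega\times\omega$ Wishart matrix, which is at most a $\chi^2_{n-\omega+1}$ variable. So $\mathbb E\,\delta^{-p}=\infty$ for $p\ge(n-\omega+1)/2$. Chordal graphs have a clique of size $k+1$.

### 3.2 Orientations of a colored model

Degeneracy ignores the coloring. The next invariant takes it into account.

**Definition 3.4.** An *orientation* of a linear model $\mathcal L$ is a linear map $A:\mathcal L\to\mathbb R^{m\times m}$ with $A(E)+A(E)^T=E$. It is *contractive* if $\|A(E)\|_F\le\|E\|_F$ for all $E$. For an orthonormal basis $E_1,\dots,E_d$ of $\mathcal L$, put $A_i=A(E_i)$ and
$$R_A=\sum_iA_iA_i^T.$$
This matrix does not depend on the basis. The *arboricity* of $\mathcal L$ is $a(\mathcal L)=\inf_A\|R_A\|$, and we write $a(G)=a(\mathcal L_G)$.

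**Lemma 3.5.** *The infimum is attained by a contractive orientation. Moreover, $a(\Sigma^{1/2}\mathcal L\Sigma^{1/2})\le\kappa^2a(\mathcal L)$.*

*Proof.* Let $P$ be positive definite with trace one, and work in an orthonormal eigenbasis with eigenvalues $p_i$. Subject to $B+B^T=E$, the quantity $\langle P,BB^T\rangle=\sum_{i,j}p_iB_{ij}^2$ is minimized by
$$B_{ij}=E_{ij}\,\frac{p_j}{p_i+p_j}.$$
This formula defines a contractive orientation $A$ with $\langle P,R_A\rangle\le a(\mathcal L)$. Contractive orientations form a compact convex set, and $\langle P,R_A\rangle$ is convex in $A$ and linear in $P$. The minimax theorem gives one contractive orientation that works for all $P$.

For the second claim, scale so that $I\preceq\Sigma\preceq\kappa I$. Orient the new model by $\Sigma^{1/2}E\Sigma^{1/2}\mapsto\Sigma^{1/2}A(E)\Sigma^{1/2}$. A standard Gaussian element of the new model equals $\Sigma^{1/2}Y\Sigma^{1/2}$, where $Y$ is a centered Gaussian element of $\mathcal L$ with covariance at most the identity. Hence $\mathbb E\,A(Y)A(Y)^T\preceq R_A$, and
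$$\Sigma^{1/2}\,\mathbb E\big[A(Y)\Sigma A(Y)^T\big]\,\Sigma^{1/2}\preceq\kappa^2\|R_A\|\,I.\qquad∎$$

Directing the edges of $G$ gives a contractive orientation of $\mathcal L_G$. We set $A(E)_{vw}=E_{vw}$ if $v\to w$, set $A(E)_{vv}=E_{vv}/2$, and put zeros elsewhere. For a directed edge $e$, let $s(e)$ be the size of its color class. Let $h(e)$ be the number of edges in that class with the same head as $e$.

**Proposition 3.6.** *For every choice of edge directions,*
$$a(G)\le\|R_A\|\le\frac14+\frac12\max_v\sum_{e\text{ leaving }v}\frac{h(e)}{s(e)}.$$
*In particular, $a(G)\le\frac14+\frac k2$. If every edge class is a matching with at least $s$ edges, then $a(G)\le\frac14+\frac k{2s}$.*

*Proof.* Use the normalized indicator matrices of the color classes as an orthonormal basis. The matrix $R_A$ is symmetric with nonnegative entries, so its norm is at most its largest row sum. The class of a vertex $v$ contributes at most $1/4$ to row $v$. Each edge $e$ leaving $v$ contributes $h(e)/(2s(e))$. For the last two claims, direct each edge towards its earlier endpoint. ∎

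**Theorem 3.7.** *Every colored graph satisfies*
$$\operatorname{mlt}(G)\le\operatorname{gcr}(G)\le(4a(G)+1)\log d+1.$$
*If $G$ is uncolored, then $g/8\le a(G)\le g$.*

*Proof.* Write $a=a(G)$ and take an optimal orientation. Suppose that all matrices in a subspace $\mathcal N\subset\mathcal L_G$ have their columns in a subspace $U\subset\mathbb R^m$. Let $P_U$ be the orthogonal projection onto $U$, and let $E_1,\dots,E_r$ be an orthonormal basis of $\mathcal N$. Then
$$r=2\sum_{i\le r}\langle E_i,P_UA_i\rangle\le2\sqrt{r\,\langle P_U,R_A\rangle}.$$
Therefore
$$\dim\mathcal N\le4a\dim U.\tag{1}$$

Given a subspace $\mathcal L'\subset\mathcal L_G$, choose $x\in\mathbb R^m$ to maximize the dimension of $U=\mathcal L'x$. Let $\mathcal N=\{K\in\mathcal L':Kx=0\}$. As in Flanders' argument [10], we have $Ky\in U$ for all $K\in\mathcal N$ and $y\in\mathbb R^m$. Otherwise $\mathcal L'(x+ty)$ would have larger dimension for small $t\neq0$, since it contains $Ky$ and a small perturbation of a basis of $U$.

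As $\dim U=\dim\mathcal L'-\dim\mathcal N$, inequality (1) gives
$$\dim\mathcal N\le\Big(1-\frac1{4a+1}\Big)\dim\mathcal L'.$$
Repeating this more than $(4a+1)\log d$ times produces observations that no nonzero matrix in $\mathcal L_G$ annihilates.

If $G$ is uncolored, apply (1) to the matrices supported on a subgraph of minimum degree $k$. This gives $1+k/2\le4a$. Lemma 3.1 and Proposition 3.6 finish the proof. ∎

## 4 Probabilistic approaches to ML thresholds

### 4.1 Gaussian tools

We use the following standard facts.

**(G1) Comparison.** If $Y,Y'$ are centered Gaussian vectors with $\operatorname{Cov}Y\preceq\operatorname{Cov}Y'$, then $\mathbb EF(Y)\le\mathbb EF(Y')$ for convex $F$. Indeed, $Y'$ has the law of $Y$ plus an independent centered vector.

**(G2) Decoupling.** If $Y$ is a centered Gaussian matrix, $Y'$ is an independent copy, and $F$ is convex, then
$$\mathbb EF(YY^T-\mathbb EYY^T)\le\mathbb EF(YY'^T+Y'Y^T).$$
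To see this, put $Y_\pm=(Y\pm Y')/\sqrt2$. The last argument of $F$ equals $Y_+Y_+^T-Y_-Y_-^T$, and Jensen's inequality applies conditionally on $Y_+$.

**(G3) Concentration** [15, 23]. Let $f$ be a nonnegative $b$-Lipschitz function of a standard Gaussian vector. Then $\|f\|_{L^p}\le\mathbb Ef+Cb\sqrt p$ for $p\ge1$. For $N$ such functions, $\|\max_if_i\|_{L^2}\le\max_i\mathbb Ef_i+Cb\sqrt{\log2N}$. A standard Gaussian $r\times s$ matrix has expected norm at most $\sqrt r+\sqrt s$.

**(G4) Gaussian series** [20, Theorem 4.1.1]. For $r\times s$ matrices $B_i$ and independent standard normal $\gamma_i$,
$$\mathbb E\Big\|\sum\gamma_iB_i\Big\|\le\sqrt{2\log(r+s)}\,\max\Big(\Big\|\sum B_iB_i^T\Big\|,\Big\|\sum B_i^TB_i\Big\|\Big)^{1/2}.$$

**(G5) Positive sums** [9, 21]. For independent positive semidefinite $N\times N$ random matrices $Y_i$,
$$\Big(\mathbb E\Big\|\sum Y_i\Big\|\Big)^{1/2}\le\Big\|\sum\mathbb EY_i\Big\|^{1/2}+C\sqrt{\log2N}\,\big(\mathbb E\max_i\|Y_i\|\big)^{1/2}.$$

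**(G6) Independent entries** [1]. Suppose a matrix has at most $m$ rows and columns and independent $N(0,b_{ij}^2)$ entries. Its expected norm is at most $C(\sigma+\max|b_{ij}|\sqrt{\log m})$, where $\sigma$ is the largest Euclidean norm of a row or column of $(b_{ij})$.

### 4.2 A self-bounding inequality

Fix a linear model $\mathcal L$ with a contractive orientation $A$. Let $\Gamma$ be a standard Gaussian element of $\mathcal L$, and put $B=A(\Gamma)$. Then
$$\Gamma=B+B^T,\qquad \mathbb EBB^T=R_A,\qquad \operatorname{tr}R_A\le d.$$
Let $Z$ be a standard Gaussian $m\times n$ matrix. With $E,F$ ranging over the Frobenius unit sphere of $\mathcal L$, define
$$\zeta(Z)=\max_E\|A(E)Z\|_F,\qquad\alpha_n=\mathbb E\,\zeta(Z),\qquad\beta=\mathbb E\max_{E,F}\langle A(E)B,A(F)\rangle .$$
For a bounded set $\mathcal T\subset\mathcal L$, put
$$|M|_{\mathcal T}=\sup_{E\in\mathcal T}|\langle E,M\rangle|,\qquad w(\mathcal T)=\mathbb E|\Gamma|_{\mathcal T},\qquad\operatorname{rad}(\mathcal T)=\sup_{E\in\mathcal T}\|E\|_F .$$

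The next two lemmas rest on the identity
$$\langle E,YY'^T\rangle=\langle A(E)Y',Y\rangle+\langle A(E)Y,Y'\rangle,\qquad E\in\mathcal L.\tag{2}$$
In both terms the rows of $A(E)$ act on the noise. For a graph these rows are short, even if some columns are long.

**Lemma 4.1.** *If $\Sigma\preceq I$ and $p\ge1$, then*
$$\big\||S-\Sigma|_{\mathcal T}\big\|_{L^p}\lesssim\frac{\alpha_n+\sqrt p}{n}\,\big(w(\mathcal T)+\sqrt p\operatorname{rad}(\mathcal T)\big).$$

*Proof.* Apply (G2), and then (G1) to each factor. This bounds the left side by $\frac2n\||ZZ'^T|_{\mathcal T}\|_{L^p}$, where $Z'$ is an independent copy of $Z$.

Expand by (2). The two resulting processes have the same law. Given $Z'$, the functional $E\mapsto\langle A(E)Z',Z\rangle$ is centered Gaussian, with variance at most $\zeta(Z')^2\|E\|_F^2$. By (G1), the left side is therefore at most
$$\frac4n\,\|\zeta\|_{L^p}\,\big\||\Gamma|_{\mathcal T}\big\|_{L^p}.$$
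The function $\zeta$ is $1$-Lipschitz and $|\cdot|_{\mathcal T}$ is $\operatorname{rad}(\mathcal T)$-Lipschitz. Now use (G3). ∎

**Lemma 4.2.** *We have $\mathbb E|BB^T-R_A|_{\mathcal T}\le4\beta\,w(\mathcal T)$.*

*Proof.* Let $B'$ be an independent copy of $B$. By (G2) and (2), the left side is at most
$$4\,\mathbb E\sup_{E\in\mathcal T}|\langle A(E)B',A(\Gamma)\rangle|.$$
Given $B'$, the functional inside is centered Gaussian. Its variance is at most $\tau^2\|E\|_F^2$, where $\tau$ is the norm of the bilinear form $(E,F)\mapsto\langle A(E)B',A(F)\rangle$ on $\mathcal L$. By (G1), the conditional expectation of the supremum is at most $\tau\,w(\mathcal T)$. Finally, $\mathbb E\tau=\beta$. ∎

We apply this to a section of the cone of concentration matrices and to the sublevel sets of the loss:
$$\mathcal P=\{K\in\mathcal L\cap\mathrm{PSD}(m):\operatorname{tr}K=1\},\qquad\mathcal T_s=\{K-K_0:K\in\mathcal L\cap\mathrm{PD}(m),\ D(K)\le s\}.$$

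**Lemma 4.3.** *Suppose $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\|R_A\|+\beta^2\le q$. Then*

1. *$\operatorname{rad}(\mathcal P)\le1$ and $w(\mathcal P)\lesssim\sqrt q$;*
2. *$\operatorname{rad}(\mathcal T_s)\le\kappa(2\sqrt s+s)$ and $w(\mathcal T_s)\lesssim\kappa(\sqrt{sd}+s\sqrt q)$.*

*Proof.* For $K\in\mathcal P$ we have $\|K\|_F\le1$ and $\|K^{1/2}\|_F=1$. Cauchy–Schwarz gives
$$\langle K,\Gamma\rangle^2=4\langle K^{1/2},K^{1/2}B\rangle^2\le4\langle K,BB^T\rangle\le4\|R_A\|+4|BB^T-R_A|_{\mathcal P}.$$
By Lemma 4.2, $w(\mathcal P)^2\le4\|R_A\|+16\beta\,w(\mathcal P)$. This proves the first part.

For the second part, let $E=K-K_0\in\mathcal T_s$. Put
$$M_0=K_0^{1/2},\qquad M=(\Sigma^{1/2}K\Sigma^{1/2})^{1/2}M_0,\qquad J=M-M_0 .$$
Then $K=M^TM$ and $\|M_0\|^2\le\kappa$. Apply the inequality $(\sqrt\lambda-1)^2\le\lambda-1-\log\lambda$ to the eigenvalues of $\Sigma^{1/2}K\Sigma^{1/2}$. It gives $\|J\|_F^2\le\kappa s$. The identity
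$$E=M^TJ+J^TM_0$$
now yields the bound on the radius. It also gives $\langle E,B\rangle=\langle J,MB\rangle+\langle J,M_0B^T\rangle$, and hence
$$\langle E,\Gamma\rangle^2\le8\kappa s\,\big(\langle K,BB^T\rangle+\kappa\|B\|_F^2\big).$$

Writing $K=K_0+E$ and using $\langle E,R_A\rangle\le\langle K,R_A\rangle$, we obtain
$$\langle K,BB^T\rangle\le\kappa\|B\|_F^2+\langle K,R_A\rangle+|BB^T-R_A|_{\mathcal T_s}.$$
Moreover,
$$\langle K,R_A\rangle=\|(M_0+J)R_A^{1/2}\|_F^2\le2\kappa d+2\kappa s\|R_A\|.$$
Take the supremum over $E$ and then expectations. Since $\mathbb E\|B\|_F^2\le d$, Lemma 4.2 gives
$$w(\mathcal T_s)^2\le8\kappa s\,\big(4\kappa d+2\kappa s\|R_A\|+4\beta\,w(\mathcal T_s)\big).$$
Solving this quadratic inequality completes the proof. ∎

### 4.3 Accuracy of the MLE

**Definition 4.4.** A number $q\ge1$ is *admissible* for $\mathcal L$ if some contractive orientation satisfies $\|R_A\|+\beta^2\le q$ and $\alpha_n\le2\sqrt n+\sqrt q$ for all $n$.

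**Proposition 4.5.** *Let $q$ be admissible for $\mathcal L$. Then*
$$\mathbb E\,\varepsilon\lesssim\kappa\big(\sqrt{q/n}+q/n\big).$$
*If $t\ge1$ and $n\ge C\kappa^2(q+t)$, then with probability at least $1-e^{-t}$ the MLE exists and $D(\hat K)\le C\kappa^2(d+t)/n$.*

*Proof.* Scale so that $\kappa^{-1}I\preceq\Sigma\preceq I$. Then $\varepsilon\le\kappa|S-\Sigma|_{\mathcal P}$, and the first claim follows from Lemmas 4.1 and 4.3.

For $n\ge q+t$, the same lemmas with $p=t$ give
$$\big\||S-\Sigma|_{\mathcal T_s}\big\|_{L^t}\le\frac{C_1\kappa}{\sqrt n}\Big(\sqrt{s(d+t)}+s\sqrt{q+t}\Big),$$
where $C_1$ is absolute. Choose $s=C\kappa^2(d+t)/n$. If $n\ge C\kappa^2(q+t)$ and $C$ is large enough, the right side is at most $s/e$. By Markov's inequality, $|S-\Sigma|_{\mathcal T_s}<s$ with probability at least $1-e^{-t}$.

On this event,
$$\ell(K)-\ell(K_0)=-\langle K-K_0,S-\Sigma\rangle-D(K)$$
is negative whenever $D(K)=s$. So the maximum of $\ell$ on the compact set $\{D\le s\}$ is attained at a point with $D<s$. This is a local maximum on $\mathcal L\cap\mathrm{PD}(m)$, and by concavity it is the MLE. ∎

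It remains to find small admissible numbers.

**Lemma 4.6.** *There is an absolute constant $C$ with the following properties.*

1. *For every colored graph $G$, the number $C(g+\log m)$ is admissible for $\mathcal L_G$.*
2. *For every linear model $\mathcal L$, the number $C(a(\mathcal L)+1)\log^2m$ is admissible.*

*Proof.* For the first part, direct each edge towards its earlier endpoint. Proposition 3.6 gives $\|R_A\|\le k+1$. Let $Q_v$ consist of $v$ and its earlier neighbors, so that $|Q_v|\le k+1$. Row $v$ of $A(E)$ is supported on $Q_v$. Working row by row, we get for unit $E$ and $F$
$$\|A(E)Z\|_F\le\max_v\|Z[Q_v,:]\|,\qquad\langle A(E)B,A(F)\rangle\le\max_v\|B[Q_v,Q_v]\| .$$
Since $A$ is contractive, the covariance of $B$ is at most that of a standard Gaussian $m\times m$ matrix. Thus (G1) and (G3) give
$$\alpha_n\le\sqrt n+\sqrt{k+1}+C\sqrt{\log m},\qquad\beta\le2\sqrt{k+1}+C\sqrt{\log m}.$$
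Now apply Lemma 3.1.

For the second part, Lemma 3.5 provides a contractive orientation with $\|R_A\|=a(\mathcal L)=:a$. Contractivity implies $\sum_i\langle Y,A_i\rangle^2\le\|Y\|_F^2$ for every matrix $Y$. For unit $E$ and $F$ it follows that
$$\sum_{i,j}\langle A(E)A_i,A_j\rangle^2\le\sum_i\|A(E)A_i\|_F^2\le a,$$
$$\sum_{i,j}\langle A_jA_i,A(F)\rangle^2\le\sum_j\|A_j^TA(F)\|_F^2\le a .$$
These bound the two variances in (G4) for the $d\times d$ Gaussian matrix with entries $\langle A_jB,A_{j'}\rangle$. Hence $\beta\lesssim\sqrt{a\log m}$.

For a single column $z$ of $Z$, the map $T_z:E\mapsto A(E)z$ is an $m\times d$ Gaussian series. Its two variance matrices are $R_A$ and $(\langle A_i,A_j\rangle)_{i,j}\preceq I$. So (G4) gives $\mathbb E\|T_z\|\lesssim\sqrt{(a+1)\log m}$. The function $z\mapsto\|T_z\|$ is $1$-Lipschitz.

We have $\zeta(Z)^2=\|\sum_zT_z^TT_z\|$, where the sum runs over the $n$ columns, and $\mathbb E\,T_z^TT_z\preceq I$. By (G5) and (G3),
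$$\alpha_n\le\sqrt n+C\sqrt{\log m}\,\Big(\sqrt{(a+1)\log m}+\sqrt{\log2n}\Big)\le2\sqrt n+C'\sqrt{a+1}\,\log m .$$
The last step uses the arithmetic–geometric mean inequality and $\log2n\le2\sqrt n$. ∎

**Theorem 4.7.** *Let $G$ be a colored graph with $m$ vertices and $d$ colors, and let $g=\operatorname{gcr}(G^\circ)$. Let $\Sigma$ be a covariance matrix in its model with condition number $\kappa$. If $t\ge1$ and*
$$n\ge C\kappa^2(g+\log m+t),$$
*then with probability at least $1-e^{-t}$ the MLE exists and*
$$D(\hat K)\le C\kappa^2\,\frac{d+t}{n}.$$
*Moreover, $\mathbb E\,\varepsilon\le C\kappa\sqrt{(g+\log m)/n}$ for every $n\ge g+\log m$.*

*Proof.* Combine Proposition 4.5 with the first part of Lemma 4.6. ∎

The next theorem uses the coloring to lower the required sample size. It also removes the condition number from the error bound.

**Theorem 4.8.** *In the same setting, suppose $t\ge1$ and*
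$$n\ge C\big((\kappa^2a(G)+1)\log^2m+t\big).$$
*Then with probability at least $1-e^{-t}$ the MLE exists and $D(\hat K)\le C(d+t)/n$.*

*Proof.* Replace $X$ by $\Sigma^{-1/2}X$ and each $K$ by $\Sigma^{1/2}K\Sigma^{1/2}$. This preserves the loss and changes $\ell$ only by a constant. The true covariance becomes $I$, and by Lemma 3.5 the new model has arboricity at most $\kappa^2a(G)$. Apply Proposition 4.5 with condition number one and the second part of Lemma 4.6. ∎

**Example 4.9.** A planar graph has $g\le4$ and $d\le4m$. Thus $n\gtrsim\kappa^2\log m$ observations give loss $O(\kappa^2/n)$ per variable, with probability at least $1-1/m$. Such a graph can have both maximum degree of order $m$ and treewidth of order $\sqrt m$.

No comparable result holds in operator norm. For an uncolored star with center $1$ and sample correlations $r_v$ along its edges,
$$\hat K_{11}=S_{11}^{-1}\Big(1+\sum_{v>1}\frac{r_v^2}{1-r_v^2}\Big).$$
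When $\Sigma=I$ and $\log m\ll n\ll m$, this is of order $m/n$.

Finally, suppose every edge class of $G$ is a matching with at least $s$ edges. Then Theorem 4.8 applies once $n\gtrsim(\kappa^2(1+g/s))\log^2m+t$. Up to logarithms, such a coloring divides the sufficient sample size by $s$, as long as $s\le g$.

### 4.4 Sampling the cone of sufficient statistics

For uncolored graphs, the bound on the deviation in Theorem 4.7 has the correct order for every graph.

**Theorem 4.10.** *Let $G$ be uncolored, with $g=\operatorname{gcr}(G)$, and let $\Sigma=I$.*

1. *If $n\ge g+\log m$, then*
$$c\sqrt{\frac{g+\log m}{n}}\le1-\mathbb E\,\delta\le C\sqrt{\frac{g+\log m}{n}} .$$
2. *For every $n$,*
$$\mathbb E\,\delta\le C\log m\,\sqrt{\frac{n+\log m}{g}} .$$

*Proof.* The upper bound in the first part follows from Theorem 4.7. For the other bounds we construct a test matrix from the data.

*A bipartite subgraph.* Suppose $k\ge1$ and put $j=\lceil k/2\rceil$. A maximum cut in a subgraph of minimum degree $k$ gives a bipartite graph of minimum degree at least $j$. Keep exactly $j$ edges at each vertex of the larger side. The number of edges is then at least $j/2$ times the number of vertices. Repeatedly deleting vertices of degree less than $j/2$ therefore leaves a nonempty bipartite graph $H$, with sides $U$ and $W$. Its degrees satisfy $n_v\ge j/2$ for all $v$, and $n_v\le j$ for $v\in U$.

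*The test matrix.* Define $U\times W$ matrices $N$ and $M$, supported on the edges of $H$, by
$$N_{vw}=(n_vn_w)^{-1/2},\qquad M_{vw}=N_{vw}\langle x_v,x_w\rangle .$$
Then $\|N\|\le1$. Each entry of $N$ is at most $2/j$, and each row and column has squared norm at most $2/j$. With $\Lambda=\operatorname{diag}(n_v)$, the matrix
$$K=\Lambda^{1/2}\begin{pmatrix}\|M\|I&-M\\-M^T&\|M\|I\end{pmatrix}\Lambda^{1/2},$$
extended by zeros, is positive semidefinite and belongs to $\mathcal L_G$.

Let $f=|E(H)|$. Then $\operatorname{tr}K=2f\|M\|$, and evaluating $\langle K,S\rangle$ gives
$$\delta\le\frac1{2f}\sum_vn_vS_{vv}-\frac{P}{\|M\|},\qquad P=\frac1f\sum_{vw\in E(H)}\frac{\langle x_v,x_w\rangle^2}{n}.$$
The first term and $P$ both have mean one. The summands of $P$ have second moment at most $9$, and summands from disjoint edges are independent. Since $\max_vn_v\le2f/j$, we get
$$\operatorname{Var}P\le9f^{-2}\sum_vn_v^2\le36/j.$$
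Put $\mu=(\mathbb E\|M\|^2)^{1/2}$. Two applications of Cauchy–Schwarz give $1=(\mathbb EP)^2\le\mathbb E(P/\|M\|)\,\|P\|_{L^2}\,\mu$. Therefore
$$1-\mathbb E\,\delta\ge\frac1{(1+18/j)\,\mu}.\tag{3}$$

*The first part.* Suppose first that $k\ge\log m$. Condition on the rows $x_w$ with $w\in W$. The rows of $M$ are then independent centered Gaussian vectors. Row $v$ has covariance at most $\xi^2\operatorname{diag}(N_{vw}^2)_w$, where $\xi$ is the largest norm of a submatrix of $X$ formed by the $H$-neighbors of a vertex in $U$.

By (G3), $\mathbb E\,\xi^2\lesssim n+j+\log m\lesssim n$. Now (G1), (G6) and (G3) give
$$\mu\lesssim\sqrt n\,\big(j^{-1/2}+\sqrt{\log m}/j\big)\lesssim\sqrt{n/j}.$$
Since $g+\log m\lesssim j$, inequality (3) proves the claim.

If $k<\log m$, then $g+\log m\lesssim\log m$, and we use $\delta\le\min_vS_{vv}$. Let $\sigma_{vl}=1$ if $X_{vl}^2$ is below its median, and let $\sigma_{vl}=-1$ otherwise. These are independent symmetric signs, and $\mathbb E[1-X_{vl}^2\mid\sigma_{vl}]=c\,\sigma_{vl}$. By Jensen's inequality,
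$$1-\mathbb E\,\delta\ge\frac cn\,\mathbb E\max_v\sum_{l\le n}\sigma_{vl}\gtrsim\sqrt{\frac{\log m}{n}} .$$
The last step is the standard lower bound for the maximum of $m$ independent simple random walks of length $n\ge\log m$ [15, Chapter 4].

*The second part.* Since $\mathbb E\,\delta\le\mathbb ES_{11}=1$, we may assume $n+\log m\le g$. Then $n\le m$, $k\ge1$ and $j\ge g/4$. Put $\chi=\max_{w\in W}|x_w|^2$, so that $\mathbb E\chi\lesssim n+\log m$.

Let $Y$ be the matrix whose columns are $y_w=N_{\cdot w}\otimes x_w$. These columns are independent and have length at most $m^2$. They satisfy $|y_w|^2\le2\chi/j$ and $\sum_w\mathbb E\,y_wy_w^T=NN^T\otimes I\preceq I$. By (G5),
$$(\mathbb E\|Y\|^2)^{1/2}\le1+C\sqrt{(n+\log m)\log m/j}.$$

Row $v$ of $M$ equals $x_v^TY_v$, where $Y_v$ is the block of $n$ rows of $Y$ indexed by $v$. Here $\|Y_v\|_F^2\le2\chi/j$. Given the rows in $W$, the matrix $M^TM$ is a sum of independent positive semidefinite matrices, with mean $Y^TY$. By (G3), the largest norm of a summand has conditional mean at most $C\chi\log m/j$. Apply (G5) conditionally and then Minkowski's inequality. This gives
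$$\mu\le1+C\log m\,\sqrt{(n+\log m)/j}.$$
Substituting into (3) finishes the proof. ∎

**Example 4.11.** For the complete bipartite graph $K_{s,s}$ with $s>2$, the GCR equals $s$, while the MLT has order $\sqrt s$ [6]. Let $\Sigma=I$, $n\ge\operatorname{mlt}(K_{s,s})$ and $n=o(s/\log^2s)$. Then the MLE exists almost surely, but $\delta\to0$ in probability. If instead $n/s\to\infty$, then $\delta\to1$ in probability.

We can also account for the clustering near the center reported in [12].

**Corollary 4.12.** *Consider colored graphs with $m\to\infty$ and $g=o(m)$. Let $V$ be uniformly distributed on the positive definite matrices of trace one. Then, relative to $\Sigma=I$, we have $\varepsilon(mV)\to0$ in probability.*

*Proof.* For $n=m+1$ and $\Sigma=I$, the density of $S$ depends only on its trace. So $mV$ has the law of $mS/\operatorname{tr}S$. Since $I\in\mathcal L_G$, we have $|\operatorname{tr}S/m-1|\le\varepsilon(S)$. Hence $\varepsilon(mS/\operatorname{tr}S)\le4\varepsilon(S)$ whenever $\varepsilon(S)\le1/2$. Now apply Theorem 4.7. ∎

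## 5 Discussion

The generic completion rank was introduced as a computable upper bound for the MLT, and the gap between the two can be large. Our results give the upper bound a statistical meaning of its own. For well-conditioned covariance matrices, a constant multiple of $g+\log m$ observations suffices for the parametric rate. For uncolored graphs and independent variables, $g$ also marks, up to logarithms, the point where the sufficient statistic leaves the boundary.

Theorems 4.7 and 4.8 are high-probability statements whose sample sizes depend on the condition number. The lower bounds in Theorem 4.10 concern depth rather than loss, and they are proved only for uncolored graphs with identity covariance. Several questions remain.

- **Direction for future work 1.** The term $\log m$ is necessary for the depth. Determine whether $n\ge C\kappa^2g$ already gives expected loss $O(d/n)$, with a constant depending only on $\kappa$.
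- **Direction for future work 2.** Decide whether Theorem 3.2 holds for uncolored graphs with $k+1$ replaced by $\operatorname{gcr}(G)$ or $\operatorname{mlt}(G)$.
- **Direction for future work 3.** Identify the colorings for which the arboricity $a(G)$ also gives a lower bound on the deviation of the sufficient statistic.
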